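# A Short Proof of Good Selection in Parallel Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Good Selection Procedure (GSP) of Ni, Ciocan, Henderson and Hunter is designed to return, with probability at least $1-\alpha$, one of $k$ normal systems whose mean is within $\delta$ of the largest. We derive this guarantee from Slepian's inequality and two elementary lemmas, both proved here. One correction is needed. The 2015 statement computes Rinott's constant from the number of systems that survive screening, and we show that it is then false. We compute the constant from $k$. Of the two screening constants that the authors offer, the closed-form one is covered for all error rates. The exact one is covered when $k=2$ or $1-\alpha\ge(3/4)^{k-1}$.

## 1 Introduction

In ranking and selection (R&S), one samples from $k$ systems with unknown means $\mu_1\le\cdots\le\mu_k$ and returns a system $K$. A procedure has a *probability of good selection* (PGS) guarantee if
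$$P[\mu_k-\mu_K\le\delta]\ge1-\alpha$$
for every configuration of means and variances. Eckman and Henderson (2018) survey methods for proving such guarantees.

Rinott (1978) gave a two-stage procedure for unknown variances, and Nelson and Matejcik (1995) showed how such procedures yield good selection. Nelson et al. (2001) added a screening stage and divided the error probability between screening and selection. Ni et al. (2015), henceforth NCHH, made the screening sequential and distributed it over many processors. Their Theorem 1 asserts the PGS guarantee for the resulting procedure, GSP.

The argument of NCHH, the only one we know for this theorem, has six lemmas. Three draw on Hong (2006): a Brownian representation, a comparison of variance ratios, and a comparison of continuation regions. The others are the reflection principle, an inequality of Tamhane (1977), and a selection lemma based on Nelson and Matejcik (1995) and Nelson et al. (2001). The e-companion to the journal version (Ni et al. 2017) also starts from Hong's lemmas. Our comments concern the 2015 text; we have not checked which Rinott constant the journal version uses.

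**Theoretical contributions.** We index each difference of sample means by its own variance. A false elimination then forces a driftless Brownian motion across a straight line, and the probability of that event is explicit. Slepian's inequality combines the pairwise bounds, for screening and selection alike. No lemma of NCHH or other result from the R&S literature is assumed. We also give a counterexample to the theorem as printed.

**Practical contributions.** With Rinott's constant computed from $k$, the guarantee holds for the screening rule and sampling rule of NCHH. We fall short of the whole parameter range in one respect: for the exact screening constant, we do not settle the case where $k\ge3$ and the screening confidence $1-\alpha_1$ is below $(3/4)^{k-1}$. Thus every confidence level of at least $9/16$ is covered. For $k\ge9$, so is every level above the $1/k$ achieved by guessing.

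In §2 we explain what shapes the proof, and §3 states the procedure and the results. Complete proofs are in the appendices.

## 2 Principles for a Validity Proof

### 2.1 Estimated Variances

NCHH use the reciprocal of the variance as Brownian time, so an error in the variance estimates moves both the barrier and the horizon. Their step citing Lemmas 2 and 3 lowers the barrier, which is conservative, but also shortens the horizon, which is not. If the shortened horizon precedes the first screening time, that step bounds a positive conditional probability by zero.

We use the variance itself as time, so there is no horizon to control. This is classical time inversion. The line-crossing calculation follows Doob (1949) and Robbins and Siegmund (1970).

### 2.2 Dependent Sample Sizes

Each batch size in GSP depends on all $k$ sample variances. Conditioning on the output of system $k$, as NCHH do, therefore need not make the pairwise comparisons independent. Following Stein (1945) and Rinott (1978), we condition on all the sample variances. The comparisons are then jointly normal with nonnegative covariances.

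### 2.3 Reused Observations

The survivors are chosen using data that the last stage reuses, so they cannot be treated as a fixed set. We control the final comparison of system $k$ with every system, whether or not it survives. This device, and the use of $k$ in Rinott's constant, come from Nelson et al. (2001). Huang et al. (2026) apply a similar idea to tournaments, and Eckman and Henderson (2016) show that reusing search data can break R&S guarantees.

## 3 The Procedure and Its Guarantee

### 3.1 The Setup

Fix $k\ge2$, $\delta>0$, a first-stage size $n_1\ge2$, a batch parameter $\beta>0$, a number of rounds $\bar r\ge1$, and positive error rates with $\alpha=\alpha_1+\alpha_2<1$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\wedge$ for the minimum.

**Assumption 1.** The outputs $X_{i\ell}\sim N(\mu_i,\sigma_i^2)$, with $1\le i\le k$, $\ell\ge1$ and $\sigma_i>0$, are mutually independent.

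Let $\bar X_i(n)$ be the mean of the first $n$ outputs of system $i$, and $S_i^2$ the sample variance of its first $n_1$. With $\nu=n_1-1$, the variables $Q_i=\nu S_i^2/\sigma_i^2$ are i.i.d. $\chi^2_\nu$. The screening constant $\eta$ and Rinott's constant $h_j$ for $j$ systems solve
$$E\Big[2\bar\Phi\big(\eta\sqrt{Q_1\wedge Q_2}\big)\Big]=p,\qquad p:=1-(1-\alpha_1)^{1/(k-1)},\tag{1}$$
$$E\prod_{i<j}\Phi\bigg(\frac{h_j}{\sqrt{\nu/Q_i+\nu/Q_j}}\bigg)=1-\alpha_2.\tag{2}$$

Given run-time estimates $\bar T_i$, define for $0\le r\le\bar r$
$$n_i(r)=n_1+r\left\lceil\frac{\beta k\,S_i/\sqrt{\bar T_i}}{\sum_jS_j/\sqrt{\bar T_j}}\right\rceil,\qquad u_{ij}(r)=\frac{S_i^2}{n_i(r)}+\frac{S_j^2}{n_j(r)}.$$
When system $j$ is tested against system $i$ in round $r$, it is eliminated if
$$\bar X_i(n_i(r))-\bar X_j(n_j(r))>b_{ij}(r):=\frac{\eta\sqrt\nu\;u_{ij}(r)}{\sqrt{u_{ij}(\bar r)}}.\tag{3}$$
This is the rule $Y_{ji}(r)<-a_{ji}(\bar r)$ of NCHH, multiplied by $-u_{ij}(r)$.

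### 3.2 The Stages of GSP

- **Stage 0.** Obtain the $\bar T_i$ from independent pilot runs, or take them all equal.
- **Stage 1.** Take $n_1$ outputs from each system. Divide the systems into groups by workload, and apply (3) with $r=0$ to all ordered pairs within each group.
- **Stage 2.** Regroup the survivors by workload. In rounds $r=1,\dots,\bar r$, each group with at least two survivors applies (3) to all its ordered pairs. It may also test its members against systems from other groups, chosen in any way.
- **Stage 3.** If one system survives, select it. Otherwise bring each survivor's sample size to $N_i=\max\{n_i(\bar r),\lceil(hS_i/\delta)^2\rceil\}$, and select the survivor $K$ with the largest $\bar X_K(N_K)$.

NCHH take $h=h_{k'}$, where $k'$ is the number of survivors.

### 3.3 The Good Selection Guarantee

**Theorem 1.** *Let Assumption 1 hold and take $h=h_k$. If $k=2$ or $1-\alpha_1\ge(3/4)^{k-1}$, then $P[\mu_k-\mu_K\le\delta]\ge1-\alpha$.*

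*Sketch of Proof.* Put $C_i=\eta\sqrt{Q_i}$, and for $c>0$ define
$$L(c)=2\Phi(c)-1,\qquad H(c)=\begin{cases}L(c),&2c^2\ge1,\\ 2c^2/(1+2c^2),&2c^2<1.\end{cases}$$
A line-crossing bound and Slepian's inequality give, for every $\eta>0$ and $k\ge2$,
$$P[\text{system }k\text{ survives}]\ \ge\ E\prod_{i<k}H(C_i\wedge C_k).\tag{4}$$
If $H$ were $L$, Jensen's inequality and (1) would bound this below by $1-\alpha_1$. For $k\ge3$, the slack in Jensen's inequality pays for the difference $L-H$. For $k=2$, symmetry removes that difference. A second use of Slepian's inequality shows that Stage 3 adds at most $\alpha_2$ to the error. The full proof is in §A.1. ∎

The original choice of $h$ cannot be kept, as we prove in §A.2.

**Theorem 2.** *For every $\alpha_2\in(0,1/2)$ and all sufficiently small $\alpha_1>0$, there is an instance with $k=3$, satisfying Assumption 1, on which GSP with $h=h_{k'}$ has $P[\mu_k-\mu_K\le\delta]<1-\alpha_1-\alpha_2$.*

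### 3.4 The Closed-Form Choice of $\eta$

For $n_1\ge3$, NCHH (§3.4) also allow $\eta$ to be replaced by the larger constant $\eta'$ that solves
$$4E\big[\phi(\eta'\sqrt{Q_1})\big/(\eta'\sqrt{Q_1})\big]=p.$$
They evaluate the left side in closed form.

**Corollary.** *With $\eta'$ in place of $\eta$ and $h=h_k$, the conclusion of Theorem 1 holds for all $k$ and $\alpha_1$.*

*Proof.* We have $1-H(c)\le2\phi(c)/c$ for all $c>0$. For $2c^2\ge1$ this is the usual normal tail bound, and otherwise $c/(1+2c^2)<1/2<2\phi(c)$. Hence
$$E[1-H(C_1\wedge C_2)]\le2E[1-H(C_1)]\le p.$$
Conditioning on $C_k$ and applying Jensen's inequality bounds the right side of (4) below by $(1-p)^{k-1}=1-\alpha_1$. The Stage 3 argument is unchanged. ∎

# Appendices

## A.1 Proof of Theorem 1

Let $W$ be a standard Brownian motion. We use three classical facts.

- (Doob 1949.) For $c>0$, the variable $\sup_{t\ge0}(W(t)-ct)$ is exponential with rate $2c$.
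- (Slepian 1962.) If a centered normal vector consists of blocks $V_i$, and all covariances between different blocks are nonnegative, then $P[V_i\le v_i\text{ for all }i]\ge\prod_iP[V_i\le v_i]$. Here the inequalities are coordinatewise.
- (Anderson 1955; needed only for $k=2$.) Adding an independent random vector to a centered normal vector cannot increase the probability of a convex set symmetric about the origin.

**Lemma 1.** *For $c>0$ and $0<s\le1$,*
$$P[W(s+t)\le c(1+t)\text{ for all }t\ge0]\ge H(c).$$
*For $s=1$ this probability equals $L(c)$. In particular, $H\le L$.*

*Proof.* Put $x=2c^2$. By Doob's formula, the complementary probability is
$$f(s)=P[\xi+2c\sqrt s\,Z>x],$$
where $\xi$ is standard exponential and $Z$ is an independent standard normal. Completing the square gives
$$f(1)=\bar\Phi(c)+\int_{-\infty}^c e^{2cz-2c^2}\phi(z)\,dz=2\bar\Phi(c).$$

A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. So we may write $Z=\rho U$, with $U$ uniform on $[-1,1]$ and $\rho\sim\chi_3$ independent. Then $f(s)=E\,G(2c\sqrt s\,\rho)$, where
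$$G(a)=P[\xi+aU>x]=\begin{cases}e^{-x}\,\dfrac{\sinh a}{a},&0<a\le x,\\[2mm] \dfrac12-\dfrac{x-1+e^{-x-a}}{2a},&a\ge x.\end{cases}$$

If $x\ge1$, both expressions increase with $a$, so $f(s)\le f(1)$.

If $x<1$, put $q=(1-x)/(1+x)\le e^{-2x}$. Then
$$e^{-x-a}\ge qe^{x-a}\ge q(1+x-a)=1-x-qa.$$
Thus $G(a)\le(1+q)/2=1/(1+x)$ for $a\ge x$. Since $G$ increases on $(0,x]$, this bound holds for all $a$, and $f(s)\le1/(1+x)$. ∎

**Lemma 2.** *Let $k\ge3$, and let $C_1,\dots,C_k$ be positive i.i.d. variables with $w:=E\,L(C_1\wedge C_2)\ge3/4$. Then $E\prod_{i<k}H(C_i\wedge C_k)\ge w^{k-1}$.*

*Proof.* Let $\psi(c)=E\,H(C_1\wedge c)$. The left side equals $E\,\psi(C_k)^{k-1}$, so by Jensen's inequality it suffices to prove $E\,\psi(C_k)^2\ge w^2$. Because $L-H\ge0$,
$$\begin{aligned}E\,\psi(C_k)^2-w^2&=E\,(w-\psi(C_k))^2-2w\,E\,(L-H)(C_1\wedge C_k)\\&\ge E\big[(w-\psi(C_k))^2-4w\,(L-H)(C_k)\big].\end{aligned}$$

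We show that the integrand is nonnegative at every value $c$ of $C_k$. This is clear if $x:=2c^2\ge1$. If $x<1$, then $\psi(c)\le H(c)<w$, so the integrand is at least $(w+H(c))^2-4wL(c)$. Since $(w+H)^2/w$ increases with $w\ge H$, it remains to check the case $w=3/4$:
$$\Delta(c):=\big(\tfrac34+H(c)\big)^2-3L(c)\ge0\qquad(0<c<1/\sqrt2).$$
Using $2\sqrt2\,c\le1+x$, $e^{-x/4}\ge1-x/4$ and $6/\sqrt\pi>10/3$, we get
$$\begin{aligned}\sqrt2\,\Delta'(c)&=\frac{2\sqrt2\,c\,(3+7x)}{(1+x)^3}-\frac{6e^{-x/4}}{\sqrt\pi}\\&\le\frac{3+7x}{(1+x)^2}-\frac{10}3\Big(1-\frac x4\Big)=-\frac{(1-x)(2-5x+5x^2)}{6(1+x)^2}\le0.\end{aligned}$$
So $\Delta(c)\ge25/16-3L(1/\sqrt2)$. This is positive, because $L(1/\sqrt2)=0.52049\ldots<25/48$. ∎

**Proof of Theorem 1.** Let $\mathcal F$ be generated by all the $S_i^2$ and $\bar T_i$. Define $n_i(r)$ and $N_i$ for every system, eliminated or not. Since $h=h_k$ is a constant, these sample sizes are $\mathcal F$-measurable.

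For $n\ge n_1$, the error $e_i(n)=\bar X_i(n)-\mu_i$ depends only on $\bar X_i(n_1)$ and later outputs, so these errors are jointly independent of $\mathcal F$. Given $\mathcal F$, they are centered and jointly normal, independent across systems, and
$$\operatorname{Cov}(e_i(n),e_i(n'))=\sigma_i^2/\max(n,n').\tag{5}$$
In particular, any two differences of the form $e_i(n)-e_k(n')$ with $i<k$ have nonnegative covariance.

*Screening.* Fix $i<k$ and condition on $\mathcal F$. Put
$$D_i(r)=e_i(n_i(r))-e_k(n_k(r)),\qquad A_i=\{D_i(r)\le b_{ik}(r)\text{ for }0\le r\le\bar r\}.$$
Since $\mu_i\le\mu_k$, system $i$ cannot eliminate system $k$ on $A_i$.

Write $u=u_{ik}$, $v(r)=\sigma_i^2/n_i(r)+\sigma_k^2/n_k(r)$ and $m=(Q_i\wedge Q_k)/\nu$. Then
$$u(r)-mv(r)=\frac{S_i^2-m\sigma_i^2}{n_i(r)}+\frac{S_k^2-m\sigma_k^2}{n_k(r)}$$
is nonnegative and nonincreasing in $r$. Set
$$\theta=m/u(\bar r),\qquad s=\theta v(\bar r),\qquad t_r=\theta\,(v(r)-v(\bar r))\ge0.$$
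Nonnegativity gives $s\le1$, and monotonicity gives $u(r)/u(\bar r)\ge1+t_r$. With $c=\eta\sqrt{\nu m}=C_i\wedge C_k$, equations (5) and (3) now yield
$$\big(\sqrt\theta\,D_i(r)\big)_r\overset{d}{=}\big(W(s+t_r)\big)_r,\qquad \sqrt\theta\,b_{ik}(r)=c\,\frac{u(r)}{u(\bar r)}\ge c(1+t_r).\tag{6}$$
By Lemma 1, $P[A_i\mid\mathcal F]\ge H(C_i\wedge C_k)$. Applying Slepian's inequality to the blocks $D_i(\cdot)$ and taking expectations proves (4).

If $k\ge3$, then (1) and the hypothesis give $E\,L(C_1\wedge C_2)=1-p\ge3/4$. By Lemma 2, system $k$ survives with probability at least $(1-p)^{k-1}=1-\alpha_1$.

If $k=2$, tests occur only when the two systems share a group, and they then run in both directions. Condition also on the workload grouping, which does not use the sample means. System 2 can be eliminated only if $D_1(r)$ leaves $[-b_{12}(r),b_{12}(r)]$ in some testing round, and does so upward in the first such round. By symmetry, (6) and Anderson's inequality, this has conditional probability at most
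$$\tfrac12P\big[\exists r:|W(s+t_r)|>c(1+t_r)\big]\le\tfrac12P\big[\exists r:|W(1+t_r)|>c(1+t_r)\big]\le2\bar\Phi(c).$$
The last step is a union bound with Lemma 1 at $s=1$. By (1), the expectation of $2\bar\Phi(c)$ is $p=\alpha_1$.

*Selection.* Let $B=\{e_i(N_i)-e_k(N_k)\le\delta\text{ for all }i<k\}$. Slepian's inequality, the bound $N_i\ge(h_kS_i/\delta)^2$ and (2) give
$$P[B]\ge E\prod_{i<k}\Phi\bigg(\frac{\delta}{\sqrt{\sigma_i^2/N_i+\sigma_k^2/N_k}}\bigg)\ge E\prod_{i<k}\Phi\bigg(\frac{h_k}{\sqrt{\nu/Q_i+\nu/Q_k}}\bigg)=1-\alpha_2.$$
Hence, with probability at least $1-\alpha_1-\alpha_2$, system $k$ survives and $B$ occurs. On that event either $K=k$, or $\bar X_K(N_K)\ge\bar X_k(N_k)$ and therefore
$$\mu_k-\mu_K\le e_K(N_K)-e_k(N_k)\le\delta.\qquad∎$$

## A.2 Proof of Theorem 2

In the example, system 1 survives only when system 2 starts badly. Its survival raises $h$, and the extra samples give system 2 a second chance to beat system 3.

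As $n_1\to\infty$, equation (2) gives
$$h_j\to\gamma_j:=\sqrt2\,\Phi^{-1}\big((1-\alpha_2)^{1/(j-1)}\big),\qquad 0<\gamma_2<\gamma_3.$$
Set $\delta=\gamma_2$. For $j=2,3$ put $\lambda_j=\gamma_j/\delta$ and
$$g_j(z)=\bar\Phi\left(\frac{\lambda_j^2\delta-z}{\sqrt{2\lambda_j^2-1}}\right).$$
Since $\lambda_2=1$, we have $\int g_2\phi=\bar\Phi(\delta/\sqrt2)=\alpha_2$. Since $\lambda_3>1$, there is $y>0$ such that $g_3(z)>g_2(z)$ for all $z<-y$. Thus
$$\varepsilon:=\int_{-\infty}^{-y}(g_3-g_2)\,\phi>0,$$
and $\varepsilon$ does not depend on $\alpha_1$. Fix $\alpha_1<\varepsilon/3$, and define $\kappa$ by $2\bar\Phi(\kappa)=p$. Note that $p\le\alpha_1$. By (1), $\eta\sqrt\nu\to\kappa$.

Use a single group, equal $\bar T_i$, $\beta=\bar r=1$ and $n_1=n\to\infty$, with
$$(\mu_1,\mu_2,\mu_3)=(-\delta-\kappa-y,\ -\delta-1/n,\ 0),\qquad(\sigma_1^2,\sigma_2^2,\sigma_3^2)=(1,n,n^2).$$
Only system 3 is a good selection. The variables $Z=e_2(n)$ and $Z_3=e_3(n)/\sqrt n$ are standard normal. We have $n\le n_i(r)\le n+3$, and $S_i^2/\sigma_i^2\to1$ in probability. So in both rounds, up to terms that tend to zero in probability,
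$$\bar X_2-\bar X_1=Z+\kappa+y,\qquad b_{12}=\kappa,\qquad\frac{\bar X_3-\bar X_i}{\sqrt n}=Z_3,\qquad\frac{b_{i3}}{\sqrt n}=\kappa\quad(i=1,2).$$
The events $|Z_3|>\kappa$ and $Z<-2\kappa-y$ each have probability at most $\alpha_1$. Outside an event of probability at most $2\alpha_1+o(1)$, the survivors are therefore $\{2,3\}$ when $Z>-y$, and $\{1,2,3\}$ when $Z<-y$.

Let $V_j=\bar X_2(N_2)-\bar X_3(N_3)$, with the sample sizes computed from $h=h_j$. For these sizes, $N_2/n\to\lambda_j^2$ and $N_3/n^2\to\lambda_j^2$ in probability. By (5), the pair $(Z,V_j)$ converges in law to
$$\Big(Z,\ -\delta+\lambda_j^{-2}\big(Z+\sqrt{2\lambda_j^2-1}\,Z'\big)\Big),$$
where $Z'$ is an independent standard normal. Given $Z=z$, the second coordinate is positive with probability $g_j(z)$.

If $k'=j$, system 2 survives and $V_j>0$, then system 3 is not selected. Consequently,
$$\liminf_{n\to\infty}P[K\ne3]\ge\int_{-y}^\infty g_2\phi+\int_{-\infty}^{-y}g_3\phi-2\alpha_1=\alpha_2+\varepsilon-2\alpha_1>\alpha_1+\alpha_2.$$
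Any sufficiently large $n$ gives the required instance. ∎
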